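\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathsf M}
\newcommand{\TM}{\mathrm T^\star\mathsf M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\g}{\mathfrak g}
\newcommand{\Rh}{\mathrm R_h}
\newcommand{\Th}{\mathrm T_h}
\newcommand{\Pk}{\mathrm P}
\newcommand{\K}{\mathrm K}
\newcommand{\bl}{\mathsf b}
\newcommand{\rd}{\mathrm d}
\newcommand{\tO}{\tilde O}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Tr}{Tr}

\title{Tight lower bounds for Barrier Hamiltonian Monte Carlo\\ with regular self-concordant barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

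\begin{document}
\maketitle

\begin{abstract}
Barrier Hamiltonian Monte Carlo (BHMC) samples a convex body in $\R^d$ using an $\alpha$-regular $\nu$-self-concordant barrier. Its numerical version takes one implicit St\"ormer--Verlet step per iteration and removes the bias with an involution check and a Metropolis filter. We determine how fast this method can be for the uniform target. Up to logarithms, its worst-case mixing time from a warm start is $\nu d^{3/2}$, attained at step-size $d^{-3/4}$. Its worst-case relaxation time is $\nu d^2$, attained at step-size $d^{-1}$. Both lower bounds come from a single barrier, built with a Gaussian random field. They hold for every step-size, every way of selecting a solution of the implicit equations, and every reversible filter. The matching upper bounds hold for all regular barriers.
\end{abstract}

\section{Introduction}

A Markov chain that samples a convex body $\M\subset\R^d$ has to adapt its moves to the boundary. One way to do so is to run Riemannian Hamiltonian Monte Carlo \citep{GC} in the Hessian metric of a barrier \citep{LV,K22}. The Hamiltonian is then not separable, and the usual integrators are implicit.

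\citet{NBD} formulate this method, under the name n-BHMC, for an arbitrary $\alpha$-regular $\nu$-self-concordant barrier. They observe that the implicit step may have several solutions or none, and they add an involution check to restore reversibility. Their analysis gives no rate of convergence. For a typical momentum, their existence result for the implicit step requires a step-size $h=O(1/d)$. One could hope to do much better with a finer analysis, a stronger solver or another filter.

In this paper we find the limit of such improvements. The implicit step can in fact be solved up to $h\asymp d^{-1/2}$, but such steps cannot always be accepted. We construct \textbf{one regular barrier on which every unbiased implementation of the step is slow, whatever its step-size}. With full momentum refreshment, it needs $\Omega(\nu d^{3/2}/\log d)$ iterations from a $2$-warm start, and its spectral gap is $\tO(1/(\nu d^2))$. We also prove that n-BHMC attains both rates, up to logarithms, for every regular barrier. Thus the step-size $1/d$ is the right one for the spectral gap, while a warm start allows $d^{-3/4}$ and no more.

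Section~\ref{s:set} gives the assumptions and Section~\ref{s:alg} the class of algorithms. The results are stated in Section~\ref{s:res} and compared with earlier work in Section~\ref{s:rel}. Complete proofs are in the appendix.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a multilinear map. For a symmetric form, this norm is attained on the diagonal. Momentum reversal is $s(x,p)=(x,-p)$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\alpha$ and may change from line to line. The symbol $\tO$ also hides logarithmic factors.

\section{Setting and Background}\label{s:set}

The target $\pi$ is the uniform distribution on $\M$. We use the two geometric assumptions of \citet{NBD}.

\medskip\noindent\textbf{A1.} \emph{$\M\subset\R^d$ is open, bounded and convex.}

\smallskip\noindent\textbf{A2.} \emph{The metric is $\g=D^2\phi$, where $\phi$ is an $\alpha$-regular $\nu$-self-concordant barrier on $\M$.}

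\subsection{Hamiltonian}
Put $G=\g^{-1}$, $\|u\|_x^2=u^\top\g(x)u$ and $\|p\|_{x,*}^2=p^\top G(x)p$. On $\TM=\M\times\R^d$, let
\[
H=H_1+H_2,\qquad H_1(x)=\tfrac12\log\det\g(x),\qquad H_2(x,p)=\tfrac12\|p\|_{x,*}^2 .
\]
Under $\bar\pi\propto e^{-H}\rd x\,\rd p$, the position has law $\pi$ and the momentum has conditional law $\mathrm N(0,\g(x))$. We have $\partial_xH(x,p)=\nabla H_1(x)-\frac12D^3\phi(x)[Gp,Gp]$.

\subsection{Regular barriers}
Let $\|u\|_{\M,x}=\inf\{1/t:t>0,\ x\pm tu\in\M\}$. Assumption A2 means that $\phi\in C^4(\M)$ is convex, tends to $+\infty$ at $\partial\M$, and satisfies
\[
|D\phi(x)[u]|^2\le\nu\|u\|_x^2,\quad |D^3\phi(x)[u^{\otimes3}]|\le2\|u\|_x^3,\quad
|D^4\phi(x)[u^{\otimes4}]|\le\alpha(\alpha+1)\|u\|_x^2\|u\|_{\M,x}^2,
\]
with $\nu,\alpha\ge1$. We use the following standard facts \citep{NN}. If $t=\|y-x\|_x<1$, then $y\in\M$ and $(1-t)^2\g(x)\preceq\g(y)\preceq(1-t)^{-2}\g(x)$. In particular $\|u\|_{\M,x}\le\|u\|_x$. Moreover,
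\begin{equation}\label{e:semi}
D\phi(x)[y-x]\le\nu\qquad(x,y\in\M).
\end{equation}

A \emph{normal chart at $x$} is a system of affine coordinates in which $x=0$ and $\g(x)=I$. The facts above give $\|\nabla H_1(x)\|_{x,*}\le d$ and, on the ball of radius $1/2$ of a normal chart,
\begin{equation}\label{e:loc}
\tfrac14I\preceq G\preceq4I,\qquad\|D^kG\|\le C,\qquad\|D^kH_1\|\le Cd\qquad(k=1,2).
\end{equation}

\section{Unbiased implementations of n-BHMC}\label{s:alg}

\subsection{The implicit integrator}
The integrator of \citet{NBD} consists of a half-step for $H_1$, a St\"ormer--Verlet step for $H_2$, another half-step for $H_1$, and a momentum reversal. It is a set-valued map $\Rh$. Explicitly, $(y,p')\in\Rh(x,p)$ if and only if some $q\in\R^d$ satisfies
\begin{equation}\label{e:sv}
p=q+\tfrac h2\partial_xH(x,q),\qquad y-x=\tfrac h2\big(G(x)+G(y)\big)q,\qquad p'=-q+\tfrac h2\partial_xH(y,q).
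\end{equation}
This relation is affine invariant. It is also symmetric: exchanging the two ends replaces $q$ by $-q$. Throughout, $r=h\sqrt d$ denotes the typical length of a step.

\begin{lemma}\label{l:pr}
Assume A1 and A2. There are $c_0,c_1>0$ such that, if $r\le c_0$ and $\|p\|_{x,*}<100\sqrt d$, then \eqref{e:sv} has exactly one solution with $h\|q\|_{x,*}\le c_1$ and $\|y-x\|_x\le c_1$. This \emph{principal solution} is the limit of fixed-point iterations, is $C^1$ in $(x,p,h)$, and satisfies
\[
\|q-p\|_{x,*}\le Chd,\qquad\|y-x-hG(x)p\|_x\le Cr^2,\qquad\|\partial_hy\|_x\le C\sqrt d .
\]
The map $\Th(x,p)=(y,-p')$ has Jacobian determinant $1$.
\end{lemma}

We write $\Delta=H\circ\Th-H$ for the energy error and set $\Omega=\{(x,p):\|p\|_{x,*}\le20\sqrt d\}$.

\subsection{Solvers and filters}
A lower bound should not depend on the weaknesses of one solver, so we allow all of them.

\begin{definition}
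An \emph{unbiased implementation} with step-size $h$ is a $\bar\pi$-reversible Markov kernel $\K$ on $\TM$ such that $\K(z,\{z\}\cup\Rh(z))=1$ for all $z$. It is \emph{standard} if $r\le c_0$ and every $z\in\Omega$ moves to its principal solution with probability at least $1\wedge e^{-\Delta(z)}$.
\end{definition}

An unbiased implementation may find all solutions of \eqref{e:sv}, choose one at random, and use any reversible acceptance rule.

With an exact solver and an exact involution check, n-BHMC is standard. For instance, let the solver return the principal solution when $\|p\|_{x,*}<100\sqrt d$. The check keeps the steps whose two ends satisfy this bound, including all steps from $\Omega$. On that set $s\circ\Th$ is a volume-preserving involution by Lemma~\ref{l:pr}, so the Metropolis filter gives a reversible kernel.

One iteration of the chain $(X_N,P_N)$ refreshes the momentum, applies $\K$, applies $s$, and refreshes again. A refreshment is $p\leftarrow\sqrt{1-\beta}\,p+\sqrt\beta\,\tilde p$, with $\tilde p\sim\mathrm N(0,\g(x))$ and $\beta\in(0,1]$. The experiments of \citet{NBD} use $\beta=1$. In that case $(X_N)$ is a $\pi$-reversible Markov chain. We call its kernel $\Pk$ and put
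\[
\Gap(\Pk)=\inf_f\ \langle f,f-\Pk f\rangle_\pi/\Var_\pi f .
\]
A distribution is $w$-\emph{warm} if its density with respect to the invariant law is at most $w$.

\section{Theoretical results}\label{s:res}

\subsection{Lower bounds}

\begin{theorem}\label{t:low}
There are universal constants $c,C,C_0>0$ with the following property. Let $d\ge C$, $\nu\ge C\log^2d$ and $\underline h=C_0\sqrt{\log d}\,d^{-3/4}$. There exist a product of Euclidean balls $\M\subset\R^d$, a $3$-regular $\nu$-self-concordant barrier on $\M$, and a $2$-warm initial law such that, for every $h>0$ and every unbiased implementation:
\begin{enumerate}
\item[(a)] At stationarity, $\K$ moves with probability at most $2(\underline h/h)^{20}$.
\item[(b)] If $\beta=1$, then $\|\mathrm{Law}(X_N)-\pi\|_{\mathrm{TV}}>1/4$ whenever
\[
N\le c\,\nu d^{3/2}/\log d .
\]
For arbitrary $\beta$, the same holds whenever $N^2\le c\,\nu d^{3/2}/\log d$.
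\item[(c)] If $\beta=1$ and $\log\nu\le\sqrt d$, then $\Gap(\Pk)\le C\log(d)\log(\nu d)/(\nu d^2)$.
\end{enumerate}
\end{theorem}

By (a), tuning the step-size to a constant acceptance rate forces $h=O(\underline h)$. The proof of (b) also applies when the step-sizes are i.i.d.\ and independent of the state.

To treat all implementations at once, we use a quantity that depends only on the relation $\Rh$. Call a Borel set $\mathsf G\subset\TM$ \emph{blocked} if $\Rh(z)\cap\mathsf G=\emptyset$ for all $z\in\mathsf G$, and let
\[
\bl(\phi,h)=\inf\{\bar\pi(\mathsf G^{\mathrm c}):\mathsf G\text{ is blocked}\}.
\]
Let $Z\sim\bar\pi$ and $Z'\sim\K(Z,\cdot)$. Both have law $\bar\pi$, and every move has an end outside $\mathsf G$. Hence
\begin{equation}\label{e:move}
\mathbb P(Z'\ne Z)\le2\,\bl(\phi,h).
\end{equation}
The main construction is the following.

\begin{proposition}\label{p:rough}
Let $h_n=\sqrt{\log n}\,n^{-3/4}$. There is $n_0$ such that, for every $n\ge n_0$, a Euclidean ball of $\R^n$ carries a $3$-regular $3$-self-concordant barrier $\phi_n$ with $\bl(\phi_n,h)\le1/16$ for all $h\in[h_n,2h_n]$.
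\end{proposition}

\paragraph{Outline of the proofs.} We add to the logarithmic barrier of the ball a Gaussian field $\psi$ whose correlation length is slightly shorter than a step. For a step $x\to y$ from a typical state, $D\psi(x)[y-x]$ is small. In contrast, $D\psi(y)[y-x]$ is large and negative, because the implicit equation for $y$ involves $D^2\psi(y)$. Reversing the step exchanges these two quantities and changes their signs. So no step joins two typical states.

For Theorem~\ref{t:low}, we take a product of such balls at all dyadic scales of $h$. Their dimensions decay geometrically. One more coordinate supplies the factor $\nu$, and an explicit radial barrier creates the trap behind (c).

\subsection{Matching upper bounds}

\begin{theorem}\label{t:up}
Assume A1 and A2, let $\beta=1$, and consider a standard implementation. There are $c,C>0$, depending only on $\alpha$, such that:
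\begin{enumerate}
\item[(a)] If $h\le c/d$, then $\Gap(\Pk)\ge ch^2/\nu$.
\item[(b)] Let $X_0$ be $w$-warm, $\epsilon\in(0,1)$, $L=\log(3\nu dw/\epsilon)$ and $h=c\,d^{-3/4}/L$. Then $\|\mathrm{Law}(X_N)-\pi\|_{\mathrm{TV}}\le\epsilon$ for all $N\ge C\nu d^{3/2}L^3$.
\end{enumerate}
\end{theorem}

The two step-sizes come from two estimates of the energy error. It is $O(h^2d^2)$ everywhere on $\Omega$, but volume preservation reduces its upper tail under $\bar\pi$ to the scale $h^2d^{3/2}$. The linear dependence on $\nu$ comes from a Poincar\'e inequality at the scale of one step.

\section{Related work}\label{s:rel}

\paragraph{Involution checks.} The check goes back to \citet{ZHG}. \citet{NBD} use it for barrier metrics, and \citet{LSS} for general Hamiltonians. These papers address invariance of the target. Theorem~\ref{t:low} limits the speed of any procedure that makes the step \eqref{e:sv} reversible.

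\paragraph{Rates for barrier methods.} For polytopes with $m$ constraints, \citet{LV} obtain $\tO(md^{2/3})$ iterations with the exact flow. The closest result to Theorem~\ref{t:up} is by \citet{K23}. They give a general bound in terms of isoperimetric and smoothness parameters. For the generalized leapfrog scheme and exponential targets on polytopes, it yields $\tO(md^3)$ iterations. For the uniform target, Theorem~\ref{t:up} gives $\tO(md^{3/2})$. \citet{GSTY} reach $\tO(m)$ iterations on polytopes with a different sampler.

For metrics with symmetry parameter $\bar\nu$, \citet{SWW} obtain $\tO(\bar\nu d^3)$ for a Langevin method under self-concordance. \citet{CK} obtain $\tO(\bar\nu d)$ for the Dikin walk when a Hessian metric is strongly self-concordant, a Frobenius-norm condition that is not part of A2. We know of no earlier lower bound for BHMC under A1 and A2.

\paragraph{Lower bounds for Metropolized chains.} In Euclidean space, \citet{Ch}, \citet{LST} and \citet{WSC} perturb the potential by one-dimensional oscillations. We borrow from this line of work the oscillating perturbation, the slow coordinate, and the use of a small trap to bound the gap. Here the target is uniform and the perturbation is in the barrier, whose fourth derivative must stay bounded. This is why we use a field that oscillates in all directions. Blocked sets replace the computation of an acceptance ratio.

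\paragraph{Tools.} Comparing a leapfrog step with the exact flow at stationarity follows \citet{WSC}. Our use of two opposite deformations is inspired by proofs of the Mermin--Wagner theorem \citep{Pf,Ri}. Lemma~\ref{l:poi} combines the pointwise gradients of \citet{Ha} with the localization theorem of \citet{Kl}. For the logarithmic barrier of a polytope, a Poincar\'e constant $O(m)$ is known; see \citet{GSTY}.

\section{Discussion}

Under A1 and A2, with full refreshment, the complexity of one-step BHMC is $\nu d^{3/2}$ from a warm start and $\nu d^2$ in relaxation time, up to logarithms. No solver, reversible filter or choice of step-size improves these exponents.

The example is a worst case, and its constants are very large. It says nothing against the logarithmic barrier of a polytope. The lower bounds do not cover other integrators, several steps followed by a single filter, or inexact solvers that leave a bias. For $\beta<1$, we do not know whether the bound of order $\sqrt\nu\,d^{3/4}$ is attained.

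\appendix
\section*{Organisation of the appendix}
Appendix~\ref{a:facts} contains preliminary lemmas. Appendix~\ref{a:rough} proves Proposition~\ref{p:rough}. Appendix~\ref{a:low} builds the remaining factors and proves Theorem~\ref{t:low}. Appendix~\ref{a:up} proves Theorem~\ref{t:up}.

\section{Preliminary facts}\label{a:facts}

\begin{proof}[Proof of Lemma~\ref{l:pr}]
Work in a normal chart at $x$. By \eqref{e:loc}, $|\partial_xH(0,q)|\le C(d+|q|^2)$, and its derivative in $q$ has norm at most $C|q|$. Choose $c_1$ small and then $c_0$ much smaller.

The map $q\mapsto p-\frac h2\partial_xH(0,q)$ sends $\{h|q|\le c_1\}$ to itself and is a $\frac12$-contraction there. It moves $p$ by at most $Chd$, so its fixed point satisfies $|q-p|\le Chd$. Next, $y\mapsto\frac h2(I+G(y))q$ is a $Cr$-contraction of $\{|y|\le c_1\}$. Its fixed point satisfies $|y|\le Cr$, and hence $y=hp+O(r^2)$.

The implicit function theorem gives the regularity. Differentiating in $h$ gives $|\partial_hq|\le Cd$ and $|\partial_hy|\le C(\sqrt d+hd)\le C\sqrt d$. Finally, $\Th$ is the St\"ormer--Verlet map of $H$, which is symplectic \citep[Theorem VI.3.4]{HLW}.
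\end{proof}

To study the other solutions of \eqref{e:sv}, put $Q=hq/2$, $a=G(x)Q$ and $b=G(y)Q$. Then $y-x=a+b$ and
\begin{equation}\label{e:ab}
\begin{aligned}
\tfrac12D^3\phi(x)[a,a]-Q&=\tfrac{h^2}4\nabla H_1(x)-\tfrac h2p,\\
\tfrac12D^3\phi(y)[b,b]+Q&=\tfrac{h^2}4\nabla H_1(y)-\tfrac h2p',\\
\langle Q,y-x\rangle&=\|a\|_x^2+\|b\|_y^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{l:op}
Let all barriers below be $\alpha$-regular.
\begin{enumerate}
\item[(a)] For $\Lambda\ge1$, the barrier $\Lambda\phi$ is $\alpha$-regular with parameter $\Lambda\nu$. After dividing momenta by $\sqrt\Lambda$, its step of size $h$ is the step of size $h/\sqrt\Lambda$ for $\phi$.
\item[(b)] A direct sum of barriers on a product domain is $\alpha$-regular, and the parameters add. Its law $\bar\pi$ and its relation $\Rh$ are products.
\item[(c)] $\bl(\phi\oplus\phi',h)\le\bl(\phi,h)$ and $\bl(\phi^{\oplus k},h)\le(4\bl(\phi,h))^{k/2}$.
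\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow by substitution, since $\|u\|_{\M,x}$ is the maximum of the corresponding norms of the factors. For (c), let $\mathsf G$ be blocked for $\phi$. Its product with any set is blocked. The set of points with more than $k/2$ components in $\mathsf G$ is also blocked, because any two such points have a component in $\mathsf G$ at a common index. Its complement has probability at most $2^k\bar\pi(\mathsf G^{\mathrm c})^{k/2}$.
\end{proof}

\begin{lemma}\label{l:ball}
The barrier $\phi_\circ=-\log(R^2-|x|^2)$ is $2$-regular with parameter $1$. There is a universal $\epsilon_0>0$ with the following property. If $\psi\in C^4$ is bounded and its derivatives of orders $1$ to $4$ have norm at most $\epsilon_0$ in the metric of $2\phi_\circ$, then $2\phi_\circ+\psi$ is a $3$-regular $3$-self-concordant barrier.
\end{lemma}
\begin{proof}
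On a line, $\phi_\circ(x+tu)=\phi_\circ(x)-\log(1-at)-\log(1+bt)$, where $a,b>0$ and $\max(a,b)=\|u\|_{\M,x}$. The first four derivatives at $t=0$ are $a-b$, $a^2+b^2$, $2(a^3-b^3)$ and $6(a^4+b^4)$. This proves the first claim.

Normalize $u$ so that $2(a^2+b^2)=1$. Then $\|u\|_{\M,x}^2\ge1/4$. The second derivative of $2\phi_\circ+\psi$ is at least $1-\epsilon_0$. The first, third and fourth are bounded in absolute value by $\sqrt2+\epsilon_0$, $\sqrt2+\epsilon_0$ and $(6+4\epsilon_0)\|u\|_{\M,x}^2$. This proves the second claim.
\end{proof}

\section{Proof of Proposition~\ref{p:rough}}\label{a:rough}

All limits in this section are for $n\to\infty$, and all estimates are uniform in $h\in[h_n,2h_n]$. Set
\[
A=(\log n)^{1/8},\qquad\ve=n^{-1/4},\qquad\ell=A^3\ve,\qquad\theta=A\ell^2/n .
\]
Then $h_n=A^4\ve^3=A\ell/\sqrt n$, and $r=h\sqrt n\in[A\ell,2A\ell]$.

\paragraph{Step 1: the barrier.} On $\{|x|<\sqrt n\}$, let $\varrho(x)=(n-|x|^2)/2$ and $\phi_0=-2\log\varrho$. Its metric is
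\[
\g_0=2I/\varrho+2xx^\top/\varrho^2 .
\]
Under the uniform law, $\mathbb P(\varrho>t)=(1-2t/n)^{n/2}\to e^{-t}$.

Let $\Xi$ be the smooth centred Gaussian field on $\R^n$ with covariance $\kappa(z-z')$, where $\kappa(z)=e^{-|z|^2/2}$. Fix a smooth function $\chi$ equal to $1$ on $[0,20]$ and to $0$ on $[30,\infty)$. Define
\[
\psi(x)=\theta\,\chi(\varrho(x))\,\Xi(x/\ell),\qquad\phi=\phi_0+\psi .
\]

Restricting $\kappa$ to lines shows that $\|D^k\kappa(z)\|\le Ce^{-|z|^2/4}$ for $k\le10$, with $C$ independent of $n$. So for $k\le4$, the Gaussian process $D^k\Xi(z)[u^{\otimes k}]$, indexed by $|z|\le n$ and $|u|\le1$, has bounded variance and is $C$-Lipschitz into $L^2$. Its covering numbers at scale $t$ are at most $(Cn/t)^{2n}$. By Dudley's entropy bound, the expected supremum of its absolute value is at most $C\sqrt{n\log n}=CA^4\sqrt n$. Hence the event
\[
\mathcal E=\big\{\|D^k\Xi(z)\|\le A^{9/2}\sqrt n\ \text{ for all }|z|\le n,\ 0\le k\le4\big\}
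\]
has probability tending to $1$.

Where $\varrho\le30$, a $\g_0$-unit vector $u$ has $|u|\le C$ and $|\langle x,u\rangle|\le C$. So the derivatives of $\chi\circ\varrho$ are bounded in the metric $\g_0$. On $\mathcal E$, in this metric,
\begin{equation}\label{e:psi}
\|D^k\psi\|\le C\theta\ell^{-k}A^{9/2}\sqrt n=CA^{-1/2}\ell^{4-k}\qquad(0\le k\le4).
\end{equation}
By Lemma~\ref{l:ball}, $\phi$ is then a $3$-regular $3$-self-concordant barrier for large $n$. For the principal solution $y$ from $(x,p)$, define
\[
S_0(x,p)=h^{-2}D\psi(x)[y-x],\qquad S_1(x,p)=h^{-2}D\psi(y)[y-x].
\]

\paragraph{Step 2: expansion of one step.} Let $x$ be uniform and $\xi\sim\mathrm N(0,I)$, independent of each other and of $\Xi$. Put $J=\g_0(x)^{-1/2}$. Call $(x,\xi)$ \emph{typical} if
\[
10^{-2}\le\varrho(x)\le10,\qquad|\xi|\le2\sqrt n,\qquad|J\xi|\ge\sqrt n/20 .
\]
The matrix $J$ equals $\sqrt{\varrho/2}\,I$ on $x^\perp$ and is smaller along $x$. So the pair is typical with probability at least $0.98$ for large $n$.

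Fix a typical pair and use the coordinates $u\mapsto x+Ju$, which are normal for $\phi_0$. We have $\chi\circ\varrho=1$ for $|u|=o(1)$. Define the vectors
\[
\begin{gathered}
Z_0=\nabla\psi(0)/h,\qquad Z_1=\nabla\psi(h\xi)/h,\qquad U=D^2\psi(h\xi)\xi,\\
W=\frac h2\Big(\sum_{i=1}^nD^3\psi(0)[e_i,e_i]-D^3\psi(0)[\xi,\xi]\Big).
\end{gathered}
\]
For the rest of this step assume $\mathcal E$. Then $\|D^k\psi\|=\tO(\ve^{4-k})$, and these four vectors are $\tO(1)$.

Put $\Psi=D^2\psi(0)$ and $p=(I+\Psi)^{1/2}\xi$. For a fixed field and unrestricted $(x,\xi)$, the pair $(x,p)$ has law $\bar\pi$. Let $(q,y)$ be the principal solution for $\phi$ from $(0,p)$. Let $(q^0,y^0)$ be the principal solution for $\phi_0$ from $(0,\xi)$; it does not depend on $\Xi$. We have $p=\xi+\frac12\Psi\xi+\tO(\ve^2)$, and Lemma~\ref{l:pr} gives
\[
q,\,q^0=\xi+\tO(\ve^{-1}),\qquad y,\,y^0=h\xi+\tO(\ve^2).
\]

The force for $\phi$ at the origin is
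\[
F(q)=\partial_xH(0,q)=\tfrac12\sum_{i,j}G_{ij}D^3\phi[e_i,e_j]-\tfrac12D^3\phi[Gq,Gq].
\]
Let $F^0$ be the force for $\phi_0$. Replacing $G(0)$ by $I$ changes $F(q)$ by $\tO(n\ve^2)=\tO(\ve^{-2})$. Replacing $q$ by $\xi$ in $D^3\psi(0)[q,q]$ costs the same. Hence $hF(q)=hF^0(q)+W+\tO(\ve)$. The map $hF^0$ is $\tO(\ve)$-Lipschitz on $\{|q|\le3\sqrt n\}$. Subtracting the first equations of \eqref{e:sv} therefore gives first $q-q^0=\tO(1)$, and then
\begin{equation}\label{e:dq}
q-q^0=\tfrac12\Psi\xi-\tfrac12W+\tO(\ve).
\end{equation}

With $G_0=\g_0^{-1}$, subtracting the second equations gives
\[
\frac{y-y^0}h=\tfrac12\big[G(0)-I+G(y)-G_0(y)\big]q+\tfrac12\big[G_0(y)-G_0(y^0)\big]q+\tfrac12\big[I+G_0(y^0)\big](q-q^0).
\]
Here $G(0)-I=-\Psi+\tO(\ve^4)$. Since $G_0(y)=I+\tO(\ve)$, we also have $G(y)-G_0(y)=-D^2\psi(h\xi)+\tO(\ve^3)$. So the first term is $-\frac12(\Psi\xi+U)+\tO(\ve)$. The second has norm $\tO(\ve)|y-y^0|/h$. The third is $q-q^0+\tO(\ve)$. By \eqref{e:dq}, the terms $\Psi\xi$ cancel, and
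\begin{equation}\label{e:dy}
(y-y^0)/h=-\tfrac12(U+W)+\tO(\ve).
\end{equation}

The function $u\mapsto D\psi(u)[u]$ has gradient $h(Z_1+U)$ at $h\xi$, and Hessian $\tO(\ve^2)$ on $\{|u|\le Cr\}$. On the segment $[y^0,y]$ its gradient is therefore $h(Z_1+U+\tO(\ve))$. Put $S_0^0=h^{-2}D\psi(0)[y^0]$ and $S_1^0=h^{-2}D\psi(y^0)[y^0]$. Then \eqref{e:dy} yields
\begin{equation}\label{e:S}
S_0=S_0^0-\tfrac12\langle Z_0,U+W\rangle+o(1),\qquad S_1=S_1^0-\tfrac12\langle Z_1+U,U+W\rangle+o(1).
\end{equation}

\paragraph{Step 3: Gaussian estimates.} Keep the typical pair fixed and average over $\Xi$, without conditioning on $\mathcal E$. For $u,u'$ near $0$, $j,k\le4$ and unit vectors $v_i,v_i'$,
\begin{equation}\label{e:cov}
\big|\E\big[D^j\psi(u)[v_1,\dots,v_j]\,D^k\psi(u')[v_1',\dots,v_k']\big]\big|\le C\theta^2\ell^{-j-k}e^{-|J(u-u')|^2/(4\ell^2)} .
\end{equation}
To obtain uniformity in $h$ we use
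\begin{equation}\label{e:sob}
\sup_h|Y(h)|\le|Y(h_n)|+\int_{h_n}^{2h_n}|Y'(h)|\,\rd h .
\end{equation}

By Lemma~\ref{l:pr}, $|y^0|$ and $|h\partial_hy^0|$ are at most $Cr$. So \eqref{e:cov} bounds the $L^2$ norm of $S_i^0$ by $C\theta r/(\ell h^2)\le C$, and that of $h\partial_hS_i^0$ by $C(1+r/\ell)\le CA$. Thus
\begin{equation}\label{e:S0}
\E\sup_h|S_i^0|\le CA\qquad(i=0,1).
\end{equation}

By \eqref{e:cov}, the components of $Z_i$, $U$ and $W$ along any unit vector have standard deviations at most $C/\sqrt n$, $CA/\sqrt n$ and $CA^2/\sqrt n$ respectively. Applying $h\partial_h$ multiplies these bounds by at most $CA$. If two centred jointly Gaussian vectors in $\R^n$ have covariances at most $\lambda I$, Wick's formula bounds the variance of their inner product by $2n\lambda^2$. With \eqref{e:sob}, each inner product $Y$ of two of our four vectors satisfies
\[
\E\sup_h|Y-\E Y|\le CA^6/\sqrt n\to0 .
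\]

We now compute the means. From $D^4\kappa(0)$ and $D^3\kappa(0)=0$,
\[
\E|U|^2=\theta^2\ell^{-4}\big(|J\xi|^2\Tr J^2+2|J^2\xi|^2\big)\ge cA^2,\qquad\E\langle Z_1,U\rangle=0 .
\]
The products $\langle Z_0,U\rangle$, $\langle Z_1,W\rangle$ and $\langle U,W\rangle$ pair the field at $0$ with the field at $h\xi$. Since $|Jh\xi|/\ell\ge A/20$, their means are $O(A^3e^{-cA^2})=o(1)$ by \eqref{e:cov}.

For the last product we average over $\xi$ instead. We have $\langle Z_0,W\rangle=\frac12(\Tr B-\xi^\top B\xi)$, where $B=D^3\psi(0)[\nabla\psi(0)]$ depends on neither $h$ nor $\xi$. On $\mathcal E$, $\|B\|=\tO(1/n)$. So this product has mean $0$ and variance $\tO(1/n)$ over $\xi\sim\mathrm N(0,I)$.

Insert these estimates and \eqref{e:S0} in \eqref{e:S}. For large $n$, with probability at least $0.97$ over $(\Xi,x,\xi)$, the event $\mathcal E$ holds, the pair is typical, and
\begin{equation}\label{e:sign}
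|S_0|<A^{3/2}\quad\text{and}\quad S_1<-A^{3/2}\qquad\text{for all }h\in[h_n,2h_n].
\end{equation}
By Fubini's theorem, we can fix a field in $\mathcal E$ for which
\[
\mathsf G=\{(x,p):10^{-2}\le\varrho(x)\le10,\ \|p\|_{x,*}\le2\sqrt n,\ \eqref{e:sign}\text{ holds}\}
\]
satisfies $\bar\pi(\mathsf G)\ge15/16$. Let $\phi_n$ be the corresponding barrier.

\paragraph{Step 4: $\mathsf G$ is blocked.} Suppose that some solution of \eqref{e:sv} joins $(x,p)\in\mathsf G$ to $(y,p')\in\mathsf G$. We first show that it is principal. In the original coordinates, for every vector $a$,
\[
D^3\phi_0(x)[a,a,x]=\frac{2|a|^2|x|^2+4\langle x,a\rangle^2}{\varrho^2}+\frac{4\langle x,a\rangle^2|x|^2}{\varrho^3}\ \ge\ \frac{|x|^2}{\varrho}\,a^\top\g_0(x)a .
\]
Also $\|x/n\|_x\le C$. With \eqref{e:psi}, this gives $D^3\phi(x)[a,a,x/n]\ge\|a\|_x^2/12$ for large $n$. The same holds at $y$.

The right-hand sides of the first two equations in \eqref{e:ab} have dual norms $O(r)$. Pair these equations with $x/n$ and $y/n$, and add them:
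\[
\tfrac1{24}\big(\|a\|_x^2+\|b\|_y^2\big)+\langle Q,y-x\rangle/n\le Cr .
\]
The last term on the left is nonnegative by \eqref{e:ab}. Hence $\|a\|_x$ and $\|b\|_y$ tend to $0$. Since $x+a=y-b$, the metrics at $x$ and $y$ agree up to a factor $1+o(1)$. So $h\|q\|_{x,*}$ and $\|y-x\|_x$ tend to $0$, and likewise at $y$. The solution is therefore principal from both ends. It follows that
\[
S_0(y,p')=h^{-2}D\psi(y)[x-y]=-S_1(x,p)>A^{3/2},
\]
which contradicts $(y,p')\in\mathsf G$. \qed

\section{Proof of Theorem~\ref{t:low}}\label{a:low}

\subsection{The interval}
The next lemma rules out very large step-sizes and controls the slow coordinate. It applies to all solutions of \eqref{e:sv}.

\begin{lemma}\label{l:int}
Let $\phi_{\mathrm I}=-\log(1-x^2)$ on $(-1,1)$, and let $f(x)=\max(-\frac12,\min(x,\frac12))$.
\begin{enumerate}
\item[(a)] There is $h_\infty\ge12^8$ such that $\bl(\phi_{\mathrm I},h)\le3h^{-1/4}$ for all $h\ge h_\infty$.
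\item[(b)] For all $h>0$ and $(y,p')\in\Rh(x,p)$, we have $|f(y)-f(x)|\le5h(1+\|p\|_{x,*}+\|p'\|_{y,*})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $\g=(1-x)^{-2}+(1+x)^{-2}$, and $a,b,Q$ in \eqref{e:ab} have the same sign.

(a) Let $\mathsf G=\{h^{-1/4}\le|x|\le1-h^{-1/4},\ \|p\|_{x,*}\le h^{1/4}\}$. Then $\bar\pi(\mathsf G^{\mathrm c})\le3h^{-1/4}$. A solution starting in $\mathsf G$ has $|a|\le2$, so $\|a\|_x\le3h^{1/4}$. The left side of the first equation in \eqref{e:ab} thus has dual norm at most $Ch^{1/2}$. On the other hand,
\[
\|H_1'(x)\|_{x,*}=\frac{6|x|+2|x|^3}{(2+2x^2)^{3/2}}\ge\tfrac34|x| .
\]
So the right side has dual norm at least $ch^{7/4}-h^{5/4}$. For large $h$, no solution starts in $\mathsf G$.

(b) By symmetry, assume $f(y)>f(x)$. Then $x<\frac12$, $y>-\frac12$, $0<a<1-x$ and $0<b<1+y$. The left side of the first equation in \eqref{e:ab} is $-Q\big(1-a\g'(x)/(2\g(x))\big)$, and
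\[
\frac{a\,\g'(x)}{2\g(x)}\le\frac{(1-x)^{-2}}{\g(x)}\le\frac9{10}.
\]
Hence $\|a\|_x=\|Q\|_{x,*}\le10(\frac h2\|p\|_{x,*}+\frac{h^2}4)$. The same argument bounds $\|b\|_y$. Since $\g\ge1$, we get $y-x\le5h(h+\|p\|_{x,*}+\|p'\|_{y,*})$. This proves (b) for $h\le1$. For $h>1$, use $|f(y)-f(x)|\le1$.
\end{proof}

\subsection{The trap}
On $\{|x|<2\}\subset\R^n$, let
\[
\phi_{\mathrm T}(x)=-2\log(4-|x|^2)+c_2|x|^{4+\gamma},\qquad\gamma=1/\log n .
\]
The function $|x|^{4+\gamma}$ is $C^4$. Restricting it to planes through $0$ shows that its derivatives up to order $4$ are bounded on this ball independently of $n$. The Hessian of the first term is at least $I$. By Lemma~\ref{l:ball}, $\phi_{\mathrm T}$ is a $3$-regular $3$-self-concordant barrier for a small universal $c_2>0$. It satisfies $\g(0)=I$, $D^3\phi_{\mathrm T}(0)=0$, and $G\preceq2I$ everywhere.

\begin{lemma}\label{l:trap}
Let $n$ be large and $1/n\le h\le n^{-2/3}$. There is $\delta\in(0,1)$ such that every point of $\mathsf D=\{|x|\le\delta,\ n/2\le\|p\|_{x,*}^2\le2n\}$ has only its principal solution, and $\Delta\ge ch^2n^2/\log n$ on $\mathsf D$.
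\end{lemma}
\begin{proof}
For any solution from $\mathsf D$, the last identity in \eqref{e:ab} gives $\|Q\|_{x,*}\le\|y-x\|_x\le C$. With $n,h$ fixed, $\partial_xH(x,q)\to0$ as $x\to0$, uniformly for bounded $q$. So for small $\delta$ we have $|q|\le2\sqrt n$, and then $|y-x|\le4h\sqrt n$. Thus the solution is principal.

By continuity and compactness, it remains to bound $\Delta$ at $x=0$. There $q=p$. By rotational symmetry and uniqueness, $y=te$ with $e=p/|p|$ and $t\asymp h\sqrt n$. Let $\eta(t)=\phi_{\mathrm T}(te)$ and $k=4+\gamma$. Then
\[
\eta'/t=1+\tfrac14t^2+c_2kt^{2+\gamma}+O(t^4),\qquad\eta''=1+\tfrac34t^2+c_2k(k-1)t^{2+\gamma}+O(t^4).
\]
Put $E(t)=H(te,p)-H(0,p)$. We obtain
\[
E(t)=\tfrac12\log\eta''+\tfrac{n-1}2\log(\eta'/t)+\tfrac12|p|^2(1/\eta''-1)=a_1t^2-a_2t^{2+\gamma}+O(nt^4),
\]
where $a_1,a_2=O(n)$ and $a_2=\frac12c_2k\big((k-1)|p|^2-n-k+2\big)\ge cn$. Differentiating the explicit formula gives likewise $tE'(t)=2a_1t^2-(2+\gamma)a_2t^{2+\gamma}+O(nt^4)$.

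By \eqref{e:sv}, $-p'=(|p|-\frac h2E'(t))e$ and $h|p|/\eta''=t(1+O(t^2))$. Therefore
\[
\Delta=E-\frac{h|p|E'}{2\eta''}+\frac{h^2E'^2}{8\eta''}=E-\frac t2E'+O(nt^4)=\frac\gamma2a_2t^{2+\gamma}+O(nt^4).
\]
Since $cn^{-1/2}\le t\le Cn^{-1/6}$, we have $t^\gamma\ge c$ and $t^2=o(\gamma)$. The claim follows.
\end{proof}

\subsection{Assembling the example}
For each $j\ge1$ with $\tau_j=2^{j-1}\underline h\le h_\infty$, let $n_j$ be the least $n\ge n_0$ such that $h_n\le\tau_j$. Put $\Lambda_j=(\tau_j/h_{n_j})^2\ge1$. There are $O(\log d)$ such indices.

If $n_j>n_0$, minimality gives $\Lambda_j\le4$. Otherwise $\Lambda_j\le(h_\infty/h_{n_0})^2$. So $\Lambda_j\le C$ in both cases. Since $h_n\le\sqrt{\log d}\,n^{-3/4}$ for $n\le d$, we also have
\[
n_j\le n_0+1+(2^{j-1}C_0)^{-4/3}d .
\]
Let $\phi$ be the direct sum of the following barriers:
\begin{enumerate}
\item[(i)] $20j$ copies of $\Lambda_j\phi_{n_j}$, for each $j$;
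\item[(ii)] $k=\lceil320+240\log d\rceil$ copies of $\phi_{\mathrm I}$;
\item[(iii)] one copy of $(\nu/2)\phi_{\mathrm I}$, whose coordinate we call $x^\circ$;
\item[(iv)] one copy of $\phi_{\mathrm T}$, in the dimension $n$ that brings the total to $d$.
\end{enumerate}
The factors (i)--(iii) have total dimension at most $C\log^2d+CC_0^{-4/3}d$. Fixing $C_0$ large, we get $n\ge d/2$ for large $d$. By Lemma~\ref{l:op}, $\phi$ is $3$-regular with parameter at most $\nu/2+O(\log^2d)\le\nu$.

\paragraph{Proof of (a).} We claim that for all $h>0$,
\begin{equation}\label{e:b}
\bl(\phi,h)\le(\underline h/h)^{20}.
\end{equation}
This is trivial for $h\le\underline h$. If $h\in[\tau_j,2\tau_j]$, then $h/\sqrt{\Lambda_j}\in[h_{n_j},2h_{n_j}]$. Proposition~\ref{p:rough} and Lemma~\ref{l:op} give $\bl(\phi,h)\le2^{-20j}\le(\underline h/h)^{20}$. If $h\ge h_\infty$, the factors (ii) give
\[
\bl(\phi,h)\le(12h^{-1/4})^{k/2}\le h^{-k/16}\le h^{-20}d^{-15}\le(\underline h/h)^{20}.
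\]
This proves \eqref{e:b}. Part (a) follows from \eqref{e:move}.

\paragraph{Proof of (b).} At stationarity, the normalized momenta of factor (iii) before and after $\K$ are both standard Gaussian. This factor has effective step-size $h\sqrt{2/\nu}$. Apply Lemma~\ref{l:int}(b) on the event that $\K$ moves, and then the Cauchy--Schwarz inequality and (a):
\begin{equation}\label{e:D}
\mathcal D:=\E_{\bar\pi}\big[(f(X_1^\circ)-f(X_0^\circ))^2\big]\le\frac{Ch^2}\nu\min\{1,(\underline h/h)^{10}\}\le\frac{C\underline h^2}\nu .
\end{equation}

Let $\mathcal D_N$ be the same expectation with $X_N$ in place of $X_1$. The triangle inequality gives $\mathcal D_N\le N^2\mathcal D$. If $\beta=1$, reversibility and the inequality $1-\lambda^N\le N(1-\lambda)$ on $[-1,1]$ give $\mathcal D_N\le N\mathcal D$.

Start from $\bar\pi$ conditioned on $x^\circ>0$, which is $2$-warm. If $X_N^\circ\le0$, then either $X_0^\circ\le1/8$ or $f$ has changed by at least $1/8$. Hence
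\[
\mathbb P(X_N^\circ\le0)\le\tfrac18+128\,\mathcal D_N .
\]
In the stated ranges of $N$, this is less than $1/4$, whereas $\pi(x^\circ\le0)=1/2$.

\paragraph{Proof of (c).} Let $h_\flat^2=C_1\log(d)\log(\nu d)/d^2$, with $C_1$ large. The test function $f(x^\circ)$ gives $\Gap(\Pk)\le C\mathcal D$. By \eqref{e:D}, this settles the case $h\le h_\flat$. It also settles $h\ge d^{-2/3}$, where $\underline h^{10}h^{-8}\le Cd^{-13/6}\log^5d$.

For $h_\flat\le h\le d^{-2/3}$, apply Lemma~\ref{l:trap} to factor (iv). Let $\mathsf S\subset\M$ be the set where this factor has $|x|\le\delta$, so that $\pi(\mathsf S)\le1/2$. Its momentum violates the condition defining $\mathsf D$ with probability at most $2e^{-cn}$. Otherwise, any move from $\mathsf S$ takes this factor into $s\Th(\mathsf D)$. By invariance and volume preservation, the stationary probability of arriving there is at most $\int_{\mathsf D}e^{-\Delta}\rd\bar\pi$. Thus
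\[
\Gap(\Pk)\le\frac{2\,\mathbb P_\pi(X_0\in\mathsf S,\,X_1\notin\mathsf S)}{\pi(\mathsf S)}\le4e^{-cn}+2e^{-ch^2n^2/\log n}\le\frac C{\nu d^2}.
\]
The last step uses $h\ge h_\flat$ and $\log\nu\le\sqrt d$. \qed

\section{Proof of Theorem~\ref{t:up}}\label{a:up}
We assume A1 and A2 throughout this section.

\subsection{The energy error}
\begin{lemma}\label{l:en}
If $r\le c$, then $|\Delta|\le Cdr^2$ on $\Omega$. If moreover $1\le\lambda\le c/r$, then
\[
\int_\Omega e^{\lambda\Delta}\,\rd\bar\pi\le\exp(C\lambda^2dr^4).
\]
\end{lemma}
\begin{proof}
Put $v=p/\sqrt d$ and $\hat H(x,v)=H(x,p)/d$. In these variables, $\Th$ is the St\"ormer--Verlet step of size $r$ for $\hat H$. Let $\varphi$ be the exact flow of $\hat H$ at time $r$. In a normal chart, \eqref{e:loc} shows that the first two derivatives of $\hat H$ and of $\partial_v\hat H=Gv$ are bounded for bounded $v$. In particular, $\varphi$ is defined and $C^1$ on $\{\|v\|_{x,*}<100\}$. Both maps agree with the explicit Euler step up to $O(r^2)$. So $E=\Th-\varphi$ satisfies $|E|\le Cr^2$, and $|\Delta|\le Cdr^2$ because $\varphi$ conserves $\hat H$.

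Let $B=\partial_x(Gv)$, which is Lipschitz. The linearization of $\varphi$ solves
\[
\dot{\delta x}=B\,\delta x+G\,\delta v,\qquad\dot{\delta v}=-\partial_x^2\hat H\,\delta x-B^\top\delta v .
\]
For $\Th$, let $u=q/\sqrt d$, let $v^+$ be the final momentum, and let the subscripts $0$ and $1$ denote evaluation at $(x,u)$ and $(y,u)$. Its linearization solves
\begin{align*}
\delta u&=\delta v-\tfrac r2(\partial_x^2\hat H_0\,\delta x+B_0^\top\delta u),\\
\delta y&=\delta x+\tfrac r2\big(B_0\,\delta x+B_1\,\delta y+(G(x)+G(y))\delta u\big),\\
\delta v^+&=\delta u-\tfrac r2(\partial_x^2\hat H_1\,\delta y+B_1^\top\delta u).
\end{align*}
Expand both systems in a normal chart at $x$, with coefficients evaluated at $(x,v)$. Both Jacobians have the form
\[
\begin{pmatrix}I+rB+O(r^2)&rI+\frac{r^2}2(B-B^\top+DG[v])+O(r^3)\\ O(r)&I-rB^\top+O(r^2)\end{pmatrix}.
\]

Conjugate by $\mathrm{diag}(I/r,I)$. Then $DE$ becomes $O(r^2)$, while $D\varphi$ becomes $\left(\begin{smallmatrix}I&I\\0&I\end{smallmatrix}\right)+O(r)$. So every eigenvalue of $Y=(D\varphi)^{-1}DE$ is $O(r^2)$. Both maps preserve volume, so $\det(I+Y)=1$. Taking logarithms gives $\Tr Y=O(dr^4)$.

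Now deform in the opposite direction, setting $\Psi=\varphi-\lambda E$. This definition does not depend on the affine chart. We have
\[
\log|\det D\Psi|=\log|\det(I-\lambda Y)|=O(\lambda^2dr^4).
\]
Taylor expansion of $\hat H$ at $\varphi(z)$ gives
\[
H\circ\Psi-H=-\lambda\Delta+O(\lambda^2dr^4).
\]

The map $\Psi$ is injective on $\Omega$. Indeed, it moves points by $O(r)$, so two points with the same image are within $O(r)$ in a normal chart. On the segment between them, $\|D\Psi-I\|\le C\lambda r\le1/2$, so they coincide. The result now follows from
\[
1\ge\bar\pi(\Psi(\Omega))=\int_\Omega e^{H-H\circ\Psi}\,|\det D\Psi|\,\rd\bar\pi.\qedhere
\]
\end{proof}

\subsection{Overlap of proposals}
Restrict $\mathrm N(0,\g(x))$ to $\{p:(x,p)\in\Omega\}$, and let $\mu_x$ be its image under the principal solution $p\mapsto y$.

\begin{lemma}\label{l:ov}
If $r\le c$ and $\|x_1-x_0\|_{x_0}\le ch$, then $\mu_{x_0}\wedge\mu_{x_1}$ has mass at least $2/5$.
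\end{lemma}
\begin{proof}
Use a normal chart at $x_0$ and let $\mathsf B=\{|y|<10r\}$. For $|x|\le h$ and $y\in\mathsf B$, put $u=2(G(x)+G(y))^{-1}(y-x)$ and
\[
\zeta(x,y)=G(x)^{1/2}\big[u+\tfrac12\partial_xH_2(x,u)+\tfrac{h^2}2\nabla H_1(x)\big].
\]
By \eqref{e:loc}, $\zeta=y-x+O(r^2)$ and $\partial_y\zeta=I+O(r)$. Both $\zeta$ and $\partial_y\zeta$ are $C$-Lipschitz in $x$.

Let $\xi_i=\zeta(x_i,\cdot)/h$. It is injective on $\mathsf B$, and $|\xi_i|\le20\sqrt d$. By \eqref{e:sv} and Lemma~\ref{l:pr}, the principal solution from $(x_i,\g(x_i)^{1/2}\xi_i(y))$ is $y$. So $\mu_{x_i}$ dominates the density $k_i=\Gamma(\xi_i)|\det D\xi_i|$ on $\mathsf B$, where $\Gamma$ is the standard Gaussian density.

Put $\bar\xi=(\xi_0+\xi_1)/2$, $\eta=(\xi_1-\xi_0)/2$ and $Y=(D\bar\xi)^{-1}D\eta$. Then $|\eta|\le Cc$ and $\|Y\|\le Cch$, and
\[
\sqrt{k_0k_1}=\Gamma(\bar\xi)\,|\det D\bar\xi|\;e^{-|\eta|^2/2}\,|\det(I-Y^2)|^{1/2}.
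\]
Since $dh^2=r^2$, the product of the last two factors is at least $0.99$ for small $c$. The map $h\bar\xi$ has derivative $I+O(r)$ and value $O(ch+r^2)$ at $0$. So $\bar\xi(\mathsf B)$ contains the ball of radius $5\sqrt d$, whose Gaussian mass is at least $24/25$. Hence $\int\sqrt{k_0k_1}\ge0.9$. By the Cauchy--Schwarz inequality, $\int k_0\wedge k_1\ge0.9^2/2\ge2/5$.
\end{proof}

\subsection{A Poincar\'e inequality at the scale of one step}
\begin{lemma}\label{l:poi}
Let $\delta\in(0,1]$, and let $f$ and $e\ge0$ be bounded Borel functions on $\M$. Suppose that $|f(x)-f(y)|\le e(x)+e(y)$ whenever $\|y-x\|_x\le\delta$. Then
\[
\Var_\pi f\le C\nu\delta^{-2}\int e^2\,\rd\pi .
\]
\end{lemma}
\begin{proof}
Assume $\int f\,\rd\pi=0$. By the localization theorem \citep[Theorem 1.2]{Kl}, $\pi$ is a mixture of measures $\mu$ with $\int f\,\rd\mu=0$, each of which is a point mass or has a log-concave density on a segment of $\M$. It therefore suffices to prove the inequality for a log-concave probability density $\rho$ on a segment $(a,b)$. We still write $\phi$ for the restriction of the barrier.

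\emph{A weighted inequality.} Let $m$ be the median and $S(t)=\int_t^b\rho$. Log-concavity implies that $\rho\circ S^{-1}$ is concave on $(0,1)$. Consequently $S/\rho$ is nonincreasing, $\rho\le2\rho(m)$, and $\rho(u')\le2\rho(u)$ for $m\le u\le u'$. For $m\le u\le t$, these facts give
\[
S(t)/\rho(u)\le2(b-t),\qquad S(t)/\rho(u)\le S(m)/\rho(m)\le2(m-a).
\]
By \eqref{e:semi}, $\phi'(t)(b-t)\le\nu$ and $-\phi'(m)(m-a)\le\nu$. Hence, for all $t>m$,
\[
S(t)\int_m^t\frac{\phi''}\rho\le2\min(b-t,m-a)\,\big(\phi'(t)-\phi'(m)\big)\le4\nu .
\]
The weighted Hardy inequality \citep{Mu} bounds $\int_m^b(F-F(m))^2\rho$ by $4$ times the supremum of the left side, multiplied by $\int_m^bF'^2\rho/\phi''$. The same argument applies to the left of $m$. So every locally Lipschitz $F$ satisfies
\begin{equation}\label{e:hardy}
\Var_\rho F\le16\nu\int F'^2\rho/\phi'' .
\end{equation}

\emph{Chaining.} Let $\tau(t)=\int_m^t\sqrt{\phi''}$ be the arclength. Self-concordance gives $|\rd\log\sqrt{\phi''}/\rd\tau|\le1$. So $|\tau(t)-\tau(t')|\le\delta/2$ implies $\|t'-t\|_t\le e^{\delta/2}-1\le\delta$.

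If $t,t'$ are farther apart, cut the segment between them into pieces of arclength in $[\delta/8,\delta/4]$. In each piece, choose a point where the function $e$ is at most its arclength average. Applying the hypothesis along these points gives, for all $t,t'$,
\[
|f(t)-f(t')|\le e(t)+e(t')+\tfrac{16}\delta|F(t)-F(t')|,\qquad F(t)=\int_m^te\sqrt{\phi''} .
\]
Square, integrate against $\rho\otimes\rho$, and apply \eqref{e:hardy}.
\end{proof}

\subsection{Conclusion}
Let $\mathsf N$ be the set of $x\in\M$ for which $\{p:(x,p)\in\Omega,\ \Delta(x,p)>1\}$ has $\mathrm N(0,\g(x))$-probability greater than $1/10$. Take $x_0,x_1\notin\mathsf N$ with $\|x_1-x_0\|_{x_0}\le ch$. The implementation is standard, so Lemma~\ref{l:ov} shows that $\Pk(x_0,\cdot)\wedge\Pk(x_1,\cdot)$ has mass at least $(\frac25-\frac2{10})\exp(-1)\ge\frac1{16}$.

For bounded $f$, put $\sigma^2=\Pk(f^2)-(\Pk f)^2$. The triangle inequality in $L^2$ of this common part gives
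\[
|\Pk f(x_0)-\Pk f(x_1)|\le4\sigma(x_0)+4\sigma(x_1).
\]
Apply Lemma~\ref{l:poi} to $\Pk f$, with $\delta=ch$ and $e=4\sigma+\mathrm{osc}(f)\mathbf 1_{\mathsf N}$. Since $\int\sigma^2\rd\pi=\Var_\pi f-\Var_\pi\Pk f$, we obtain
\begin{equation}\label{e:con}
\Var_\pi\Pk f\le\frac\Theta{1+\Theta}\big(\Var_\pi f+\pi(\mathsf N)\,\mathrm{osc}(f)^2\big),\qquad\Theta=C\nu/h^2 .
\end{equation}

(a) If $h\le c/d$, Lemma~\ref{l:en} gives $|\Delta|\le1$ on $\Omega$. So $\mathsf N=\emptyset$, and \eqref{e:con} yields $\Gap(\Pk)\ge1/(2+2\Theta)$.

(b) Let $h=c_3d^{-3/4}/L$ and $\lambda=L/\sqrt{c_3}$, with $c_3$ small. Then $\lambda r\le\sqrt{c_3}$ and $\lambda^2dr^4\le c_3^3$. Lemma~\ref{l:en} and Markov's inequality give $\pi(\mathsf N)\le20\exp(-\lambda)$.

Let $f\in[0,w]$ be the density of $X_0$ with respect to $\pi$. By reversibility, $X_N$ has density $\Pk^Nf$. Iterating \eqref{e:con},
\[
4\,\|\mathrm{Law}(X_N)-\pi\|_{\mathrm{TV}}^2\le\Var_\pi\Pk^Nf\le w^2\exp\Big(-\frac N{1+\Theta}\Big)+20\,\Theta w^2\exp\Big(-\frac L{\sqrt{c_3}}\Big).
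\]
Here $\Theta=Cc_3^{-2}\nu d^{3/2}L^2$. The second term is at most $\epsilon^2$ if $c_3$ is small enough. The first is at most $\epsilon^2$ once $N\ge2(1+\Theta)L$. \qed

\end{document}
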